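# Sharp Stepsize Thresholds and Finite-Time Error Bounds for Biased Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Giannakis bounded the mean-square error of constant-stepsize stochastic approximation (SA) when only time averages of the noise are nearly unbiased. We determine what such a hypothesis can guarantee, jointly in the stepsize, the condition number and an arbitrary averaging rate. A single explicit function gives the largest stable stepsize and the worst-case error, up to absolute constants in its argument and value. The result separates two regimes. If only the values of the noise average out, the stepsize range of Wang, Li and Giannakis is optimal, but the error bound delivered by their argument is not. If differences of values average out too, the range is larger by a factor of the condition number. This holds for every linear recursion, and for Q-learning under general mixing in total variation. The lower bound covers every horizon and every deterministic nonincreasing stepsize schedule, so it also determines the iteration complexity of unmodified SA up to at most one logarithm.

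## 1 Introduction

A finite-time guarantee for stochastic approximation (SA) has to say how large the stepsize may be and how much error remains. Both answers depend on the ratio $\mu$ between the restoring force of the mean dynamics and the size of the updates. In reinforcement learning (RL), $\mu$ is small when the discount factor is close to one or the features are ill conditioned.

For geometrically mixing Markov noise, good bounds are known [2, 3, 4]. Wang, Li and Giannakis [1] proposed a much weaker hypothesis: an average of $T$ consecutive updates, evaluated at a fixed parameter, has bias at most $\sigma(T)$. Their Theorem 2 rests on freezing the iterate for $T$ steps. This requires a normalized stepsize $\eta\lesssim\mu/T$, where $\sigma(T)\lesssim\mu$. When the conditional bias persists over time, as it does for a typical Markov chain, their argument leaves an error of order $\min_T(\sigma(T)+\eta T)/\mu$.

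This paper replaces that theorem with a sharp one. We introduce a second rate $\ell(T)$, the Lipschitz constant of the averaged bias. The choice $\ell\equiv1$ is always valid, so this adds no hypothesis. We prove

i) an error bound for every pair $(\sigma,\ell)$, valid from the first iteration and without projections;

ii) a matching lower bound, which extends to all nonincreasing stepsize schedules; and

iii) exponential divergence above the resulting stepsize threshold.

For example, if $\sigma(T)=\min\{1,\tau/T\}$, the threshold is $\eta\asymp\mu^2/\tau$ and the worst-case error is $\eta\tau/\mu+(\eta\tau)^2/\mu^4$. If $\ell(T)=\sigma(T)=T^{-a}$, the threshold is $\mu^{1/a}$, whereas [1] requires $\eta\lesssim\mu^{1+1/a}$.

Section 2 states the model and Section 3 the results. Section 4 treats TD- and Q-learning, Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the appendices.

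**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 2 Background and problem set-up

We study
$$\Theta_{k+1}=\Theta_k+\epsilon f(\Theta_k,X_k),\qquad \Theta_k\in\mathbb R^d. \tag{1}$$
For a filtration $(\mathcal F_k)$, the sample $X_k$ is $\mathcal F_{k+1}$-measurable, and $\Theta_0$ is $\mathcal F_0$-measurable and square integrable. Put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The mean field $\bar f$ has its root at the origin. For a constant $L>0$, set
$$\eta=\epsilon L,\qquad g_k(\theta)=\big(f(\theta,X_k)-\bar f(\theta)\big)/L .$$

**Assumption 1.** We have $|\bar f(\theta)|\le L|\theta|$, and each $g_k$ is 1-Lipschitz with $|g_k(0)|\le1$.

**Assumption 2.** A differentiable function $W$ and constants $c_1,\dots,c_4>0$ satisfy
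$$c_1|\theta|^2\le W(\theta)\le c_2|\theta|^2,\qquad \nabla W(\theta)^\top\bar f(\theta)\le-c_3L|\theta|^2,\qquad |\nabla W(\theta)-\nabla W(\theta')|\le c_4|\theta-\theta'| .$$

Both follow from the corresponding assumptions of [1] after doubling $L$. Since $\nabla W(0)=0$, we may take $c_2\le c_4/2$. Define
$$\mu=c_3/c_4\in(0,1],\qquad \kappa=c_2/c_1 .$$

Call $\sigma:\mathbb N^+\to(0,1]$ a *rate* if $\sigma(1)=1$, $\sigma(T)$ is nonincreasing, and $T\sigma(T)$ is nondecreasing.

**Assumption 3.** There are rates $\sigma\le\ell$ such that, for all $k,T,\theta,\theta'$, almost surely,
$$\Big|\mathbb E_k\sum_{j=k}^{k+T-1}g_j(\theta)\Big|\le T\sigma(T)(1+|\theta|), \tag{2}$$
$$\Big|\mathbb E_k\sum_{j=k}^{k+T-1}\big(g_j(\theta)-g_j(\theta')\big)\Big|\le T\ell(T)|\theta-\theta'| . \tag{3}$$

By Lipschitz continuity, these inequalities extend to $\mathcal F_k$-measurable $\theta,\theta'$.

**Remark 1.** In [1], the analogue of (2) is stated conditionally on $X_0$, but the proof uses it conditionally on $\Theta_k$. Conditioning on $X_0$ alone is insufficient. Take $f(\theta,x)=-\theta+x$, $X_0=0$, and $X_1=X_2=\cdots$ equal to one fair random sign. The bias given $X_0$ is zero, yet $\mathbb E\Theta_k^2\to1$ for every $\epsilon\in(0,1)$. We therefore condition on the past. For a homogeneous Markov chain satisfying the condition of [1] uniformly in the initial state, the Markov property gives our form up to a constant factor. Unlike [1], we do not require the bias of a fixed-length window to vanish as $k\to\infty$.

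**Remark 2.** Assumption 1 implies (3) with $\ell\equiv1$. If $f(\cdot,x)$ and $\bar f$ are affine, letting $|\theta|\to\infty$ in (2) gives (3) with $\ell=\sigma$. For Markov noise, a solution of Poisson's equation bounded by $\tau(1+|\theta|)$ gives $\sigma(T)\lesssim\tau/T$. If that solution is $\tau$-Lipschitz in $\theta$, then also $\ell(T)\lesssim\tau/T$.

**Remark 3.** Little is lost by working with rates. Suppose (2) holds with a nonincreasing $\sigma_0$. A sum of $n\le t$ terms is a difference of sums of $n+t$ and $t$ terms. Hence (2) holds with the rate defined by $n\sigma(n)=\min\{n,\max\{1,3\inf_{t\ge n}t\sigma_0(t)\}\}$, and $\sigma(n)\le3\sigma_0(n)+1/n$.

## 3 Sharp non-asymptotic bounds on the mean-square error

Write
$$b(T)=T\sigma(T),\qquad B(T)=T\ell(T),\qquad V(T)=1+\sum_{j=1}^T\frac{\sigma(j)}{\sqrt j}.$$
Comparison with an integral gives $\sum_{j\ge1}\min\{j,t\}j^{-3/2}\le4\sqrt t$. Since $b(j)\le\min\{j,b(T)\}$ for $j\le T$, it follows that
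$$V(T)^2\le25\,b(T)\le25\,B(T). \tag{4}$$

For $0<\eta\le\mu$, define the *averaging horizon* and the *error function*
$$T_\eta=\max\{T:\ \eta T\le1,\ \eta B(T)\le\mu\},\qquad \mathcal E(\eta)=\frac{\sigma(T_\eta)^2}{\mu^2}+\frac{\eta}{\mu}V(T_\eta)^2. \tag{5}$$
For $\eta>\mu$, set $\mathcal E(\eta)=\infty$.

The key step is a multistep drift inequality, proved in Appendix A.

**Proposition 1.** *Let Assumptions 1–3 hold and let $\delta=10^{-3}$. Suppose $T\in\mathbb N^+$ and $\rho\in(0,1]$ satisfy*
$$\eta T\le\delta,\qquad \eta B(T)\le\delta\mu,\qquad \sigma(T)\le\delta\mu\rho,\qquad \eta V(T)^2\le\delta\mu\rho^2. \tag{6}$$
*Then, for every $k$,*
$$\mathbb EW(\Theta_{k+T})\le\mathbb EW(\Theta_k)-\tfrac12c_3\eta T\big(\mathbb E|\Theta_k|^2-\rho^2\big), \tag{7}$$
*and $0.99\|\Theta_j\|_2\le\|\Theta_k\|_2+0.01\rho$ for $k\le j\le k+T$.*

Here $T$ can be of order $1/\eta$, while freezing the iterate once, as in [1], allows only $T\lesssim\mu/\eta$. Our proof freezes it successively on scales $1,2,4,\dots$ for as long as noise dominates its motion. One summation by parts then covers all remaining scales, which avoids a logarithmic loss.

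**Theorem 1.** *Under the hypotheses of Proposition 1, for all $k\ge0$,*
$$\mathbb E|\Theta_k|^2\le2\kappa\Big(e^{-c_3\eta k/(2c_2)}\,\mathbb E|\Theta_0|^2+\rho^2\Big). \tag{8}$$
*In particular, if Assumptions 1–3 hold and $\mathcal E(10^3\eta)\le10^{-6}$, then*
$$\mathbb E|\Theta_k|^2\le2\kappa\Big(e^{-\mu\eta k}\,\mathbb E|\Theta_0|^2+10^6\,\mathcal E(10^3\eta)\Big). \tag{9}$$

The proof is in Appendix B. No effort has been made to optimize the constants.

For the converse, fix rates $\sigma\le\ell$ and $\mu\in(0,1/2]$. Let $\mathcal P$ be the class of problems on $\mathbb R^2$ that satisfy Assumptions 1–3 with these rates and with
$$L=1,\qquad W(\theta)=|\theta|^2/2,\qquad c_3=\mu,\qquad c_4=1,\qquad |\Theta_0|=1.$$

**Theorem 2.**

*(a) Let $1\ge\eta_0\ge\dots\ge\eta_{N-1}>0$ be deterministic, and put $\bar\eta=\max\{\eta_{N-1},1/(\mu N)\}$. For some problem in $\mathcal P$, recursion (1) with stepsize $\eta_k$ at time $k$ satisfies*
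$$\mathbb E|\Theta_N|^2\ge c\min\{1,\mathcal E(10^{-4}\bar\eta)\}.$$

*(b) If a constant stepsize $\eta\le1$ satisfies $\mathcal E(10^{-4}\eta)\ge10^5$, then some problem in $\mathcal P$ has $|\Theta_k|\ge e^{\mu\eta k/3-1}$ for all $k$.*

The proof is in Appendix C. For a constant stepsize, part (a) matches the error term of (9) at every time $N\ge1/(\mu\eta)$.

The main construction uses a rotating mean field. The noise pushes the iterate outward within a narrow angular sector, and applies the opposite force there once the iterate has left. At each fixed parameter the two forces cancel, but the iterate feels only the first.

Two consequences are proved in Appendix D. Assume for both that $\sigma(T)\to0$, and let $T(x)=\min\{T:\sigma(T)\le x\}$. The lower bounds refer to $\mathcal P$.

**Corollary 1 (stability threshold).** *If $\eta\le10^{-7}\mu/B(T(10^{-3}\mu))$, then $\sup_k\mathbb E|\Theta_k|^2<\infty$. If $10^4\mu/B(T(400\mu))<\eta\le1$, the iterates diverge exponentially for some problem.*

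**Corollary 2 (iteration complexity).** *For $\rho\le10^{-3}$, let $\eta^*(\rho)=\max\{\eta:\mathcal E(\eta)\le\rho^2\}$ and $N(\rho)=1/(\mu\eta^*(\rho))$. From $|\Theta_0|\le1$, a nonincreasing schedule attains mean-square error at most $C\kappa\rho^2$ within*
$$C\log(16\kappa)\sum_{i\ge0:\ 2^i\rho\le10^{-3}}N(2^i\rho)$$
*iterations. After fewer than $10^{-4}N(\rho)$ iterations, every schedule as in Theorem 2(a) has mean-square error at least $c\rho^2$ on some problem.*

The sum is at most $CN(\rho)\log(1/\rho)$, and it is of order $N(\rho)$ in each row below. The table follows by substitution in (5). Here $\tau\ge1$, $a\in(0,1)\setminus\{1/2\}$, constants may depend on $a$, and $\mathcal E$ is shown below the threshold. The threshold column assumes $\mu\le10^{-3}$.

| $\sigma(T)$ | $\ell$ | Threshold for $\eta$ | $\mathcal E(\eta)$ | $N(\rho)$ |
|---|---|---|---|---|
| $\min\{1,\tau/T\}$ | $1$ | $\mu^2/\tau$ | $\eta\tau/\mu+(\eta\tau)^2/\mu^4$ | $\tau(\mu\rho)^{-2}+\tau\mu^{-3}\rho^{-1}$ |
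| $\min\{1,\tau/T\}$ | $\sigma$ | $\mu/\tau$ | $\eta\tau/\mu$ | $\tau(\mu\rho)^{-2}$ |
| $T^{-a}$ | $1$ | $\mu^{1+1/a}$ | $\eta/\mu+\eta^{2a}/\mu^{2+2a}$ | $(\mu\rho)^{-2}+\mu^{-2}(\mu\rho)^{-1/a}$ |
| $T^{-a}$ | $\sigma$ | $\mu^{1/a}$ | $\eta/\mu+\eta^{2a}/\mu^2$ | $(\mu\rho)^{-2}+\mu^{-1}(\mu\rho)^{-1/a}$ |

Together with Remark 2, this separates linear from nonlinear SA. Under the same hypothesis (2), linear recursions tolerate stepsizes larger by a factor of order $1/\mu$.

**Remark 4.** Suppose, as in the second phase of [1, Theorem 2], that windows of a fixed length $T^*$ have normalized conditional bias at most $\epsilon$ from some time on. From that time, (2) holds with $\sigma(T)=\min\{1,T^*/T+\epsilon\}$. For fixed $T^*,\mu,L$, bound (9) then recovers the $O(\epsilon)$ limiting error stated there.

## 4 Applications to approximate reinforcement learning

Consider finitely many states and actions, a discount factor $\gamma<1$, rewards $|r(s,u)|\le\bar r$, and features $|\psi(s,u)|\le1$. Given a transition $x=(s,u,s')$, Q-learning moves its parameter $\vartheta$ in the direction
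$$G(\vartheta,x)=\psi(s,u)\Big[r(s,u)+\gamma\max_{u'}\psi(s',u')^\top\vartheta-\psi(s,u)^\top\vartheta\Big].$$
The observed transitions need not be Markovian. We ask only for a distribution $\pi$ and a rate $\sigma$ such that
$$\sum_x\Big|\frac1T\sum_{j=k}^{k+T-1}\mathbb P(X_j=x\mid\mathcal F_k)-\pi(x)\Big|\le\sigma(T)\qquad\text{for all }k,T. \tag{10}$$
As in [1, 3], suppose that $\mathbb E_\pi G(\vartheta^*,X)=0$ and that, for some $\lambda>0$ and all $\theta$,
$$\gamma^2\,\mathbb E_\pi\max_{u'}(\psi(s',u')^\top\theta)^2-\mathbb E_\pi(\psi(s,u)^\top\theta)^2\le-\lambda|\theta|^2. \tag{11}$$
TD(0) is the case of one action. If $s$ and $s'$ have the same law under $\pi$, then (11) holds for TD(0) with $\lambda=(1-\gamma^2)\lambda_{\min}(\mathbb E_\pi\psi\psi^\top)$.

Put $f(\theta,x)=G(\vartheta^*+\theta,x)$ and $\bar f(\theta)=\mathbb E_\pi f(\theta,X)$.

***Verifying Assumption 1.*** Both $f(\cdot,x)$ and $\bar f$ are 2-Lipschitz, and $|f(0,x)|\le\bar r+2|\vartheta^*|$. Take $L=\max\{4,\bar r+2|\vartheta^*|\}$.

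***Verifying Assumption 2.*** Let $p=|\psi(s,u)^\top\theta|$ and $q=\max_{u'}|\psi(s',u')^\top\theta|$. Since $\bar f(0)=0$,
$$\theta^\top\bar f(\theta)\le\mathbb E_\pi[\gamma pq-p^2]\le\tfrac12\mathbb E_\pi[\gamma^2q^2-p^2]\le-\tfrac\lambda2|\theta|^2.$$
Thus $W=|\theta|^2/2$ works, with $\kappa=1$ and $\mu=\lambda/(2L)$.

***Verifying Assumption 3.*** The function $(f-\bar f)/L$ has $\pi$-mean zero, is bounded by $1+|\theta|$, and is 1-Lipschitz in $\theta$. Hence (10) gives (2) and (3) with $\ell=\sigma$.

Suppose $T=\lfloor10^{-3}/(\epsilon L)\rfloor\ge1$ and $\sigma(T)\le10^{-8}\mu$. Then $T=T_{10^3\eta}$, and (4) gives $\mathcal E(10^3\eta)\le10^{-6}$. For deterministic $\vartheta_0$, Theorem 1 yields
$$\mathbb E|\vartheta_k-\vartheta^*|^2\le2e^{-\lambda\epsilon k/2}|\vartheta_0-\vartheta^*|^2+C\Big(\frac{L^2\sigma(T)^2}{\lambda^2}+\frac{\epsilon L^2V(T)^2}{\lambda}\Big).$$
The data need only average out within order $1/\eta$ steps, whereas [1] needs this within order $\mu/\eta$ steps.

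## 5 Comparison to past work

The setting and the use of a multistep drift come from [1]. With persistent bias $\sigma(T)=T^{-a}$, the argument there gives error $\eta^{a/(1+a)}/\mu$ for $\eta\lesssim\mu^{1+1/a}$. The third row of the table shows that this range is optimal and gives the true error. The fourth row improves both for the applications considered in [1].

Srikant and Ying [2] and Chen et al. [3] treat linear and nonlinear Markovian SA, respectively. Their error terms are proportional to $\epsilon t_\epsilon$, where $t_\epsilon$ is the mixing time to precision $\epsilon$; see also the survey [12]. They need $\epsilon t_\epsilon$ to be small, which fails for a bias decaying like $T^{-a}$ with $a<1$.

Haque and Maguluri [4] remove the logarithm in $t_\epsilon$ by assuming a Lipschitz solution of Poisson's equation. The upper bound in our second row is thus essentially known. The first row shows what their Lipschitz hypothesis is worth: without it, the threshold falls from $\mu/\tau$ to $\mu^2/\tau$. Their results also cover unbounded noise with projections, which we do not treat.

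Beyond Markov noise, Chau et al. [6] obtain $O(\sqrt\epsilon)$ tracking error under conditional $L$-mixing and summable forgetting. Lu, Meng and De Sa [7] analyze stochastic gradient descent through bounds on averaged gradient errors. Chandak et al. [5] treat additive long-range dependent noise with stepsizes of order $1/k$. To our knowledge, earlier work does not determine the stability threshold or the worst-case error jointly in $\eta$, $\mu$ and general averaging rates. That joint dependence is the contribution here.

Several tools are borrowed. The series in $V$ is that of Maxwell and Woodroofe [8], and Lemma 1 is the dyadic estimate of Peligrad and Utev [9]. Comparing conditional sums across dyadic scales is the idea behind stochastic sewing [10]. Summation by parts underlies the Poisson-equation method [11]. Appendix C.3 uses classical forced and parametric resonance.

## 6 Conclusions

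The worst-case behavior of biased SA is governed by the averaging horizon $T_\eta$. This horizon lies between orders $\mu/\eta$ and $1/\eta$, according to how well differences of the noise average out. Our lower bounds concern the whole class in Assumptions 1–3. The hard instances depend on the stepsizes and need not be stationary. Better bounds may hold for narrower classes, such as gradient methods, or for stepsizes chosen from the data.

## Appendix A. Proof of Proposition 1

Put $s(t)=\sqrt t\,V(t)$. Grouping the terms of $V$ over $2^{l-1}<j\le2^l$ gives
$$\sum_{l\ge0:\ 2^l\le t}2^{l/2}\sigma(2^l)\le2\big(V(t)-1\big). \tag{12}$$

**Lemma 1.** *For $\mathcal F_k$-measurable $\theta$,*
$$\Big(\mathbb E_k\Big|\sum_{j=k}^{k+t-1}g_j(\theta)\Big|^2\Big)^{1/2}\le4s(t)(1+|\theta|).$$

*Proof.* It suffices to treat deterministic $\theta$. Let $a_m(1+|\theta|)$ be the least almost sure bound on the left side that is valid for $t=2^m$ and all $k$. Then $a_0\le1$. Split a sum into halves, and condition the second half on the past in the cross term. By (2),
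$$a_{m+1}^2\le2a_m^2+2a_m2^m\sigma(2^m).$$
Thus $u_m=2^{-m/2}a_m$ satisfies $u_{m+1}\le u_m+\frac122^{m/2}\sigma(2^m)$, and (12) gives $u_m\le V(2^m)$. For general $t$, use its binary expansion and $\sum_{2^m\le t}2^{m/2}\le4\sqrt t$. ∎

Fix $k$. Let $A=\max_{k\le j\le k+T}\|\Theta_j\|_2$, which is finite by Assumption 1. Put $Q=\rho+A$, and note that $1+A\le Q/\rho$.

**Step 1: displacement.** For $t\le T$, let $\Delta(t)$ be the largest $\|\Theta_{i'}-\Theta_i\|_2$ with $k\le i\le i'\le k+T$ and $i'-i\le t$. We have
$$\Theta_{i'}-\Theta_i=\eta\sum_{j=i}^{i'-1}\Big[\bar f(\Theta_j)/L+g_j(\Theta_i)+\big(g_j(\Theta_j)-g_j(\Theta_i)\big)\Big].$$
Assumption 1 and Lemma 1 give $\Delta(t)\le\eta tA+4\eta s(t)(1+A)+\eta t\Delta(t)$. Since $\eta t\le\delta$,
$$\Delta(t)\le5\eta\big(s(t)+\rho t\big)Q/\rho. \tag{13}$$
By (6), $\eta s(T)=(\eta T\cdot\eta V(T)^2)^{1/2}\le\delta\rho$. Hence $\Delta(T)\le10\delta Q$, and $\|\Theta_j\|_2\ge A-10\delta Q$ throughout the block. Taking $j=k$ proves the last assertion of the proposition. We also obtain
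$$\mathbb E|\Theta_j|^2\ge A^2-20\delta Q^2,\qquad k\le j\le k+T. \tag{14}$$

**Step 2: bias along the trajectory.** Let $h_j(\theta)=\nabla W(\theta)^\top g_j(\theta)/c_4$. We claim that
$$\Big|\mathbb E\sum_{j=k}^{k+T-1}h_j(\Theta_j)\Big|\le201\,\delta\mu TQ^2. \tag{15}$$
For $\mathcal F_i$-measurable $\theta,\theta'$, Assumptions 2 and 3 give
$$\Big|\mathbb E_i\sum_{j=i}^{i+n-1}\big(h_j(\theta)-h_j(\theta')\big)\Big|\le|\theta-\theta'|\big[b(n)(1+|\theta|)+B(n)|\theta'|\big].$$
Put $K(n)=b(n)/\rho+B(n)$. This function is nondecreasing and satisfies $K(2n)\le2K(n)$. For $i-t$ and $i$ in the block, Cauchy–Schwarz yields
$$\Big|\mathbb E\sum_{j=i}^{i+n-1}\big(h_j(\Theta_i)-h_j(\Theta_{i-t})\big)\Big|\le\Delta(t)\,Q\,K(n). \tag{16}$$

Let $m$ be the least $l\ge0$ such that $s(2^l)\le\rho2^l$ or $2^{l+1}>T$. Set $t_l=2^l$ for $l\le m$, and $t_{m+1}=T$. The points $k+nt_l$ cut $[k,k+T)$ into *cells of level $l$*, and these partitions are nested. Let $[j]_l$ be the left endpoint of the level-$l$ cell containing $j$. With $j$ ranging over $[k,k+T)$,
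$$\sum_jh_j(\Theta_j)=\sum_jh_j(\Theta_k)+\sum_{l=0}^mD_l,\qquad D_l=\sum_j\big(h_j(\Theta_{[j]_l})-h_j(\Theta_{[j]_{l+1}})\big).$$
By (2) and (6), the first sum on the right has expectation at most $b(T)A(1+A)\le\delta\mu TQ^2$ in absolute value.

On a level-$(l+1)$ cell $[p,q)$, telescoping and exchanging sums turns the contribution to $D_l$ into
$$\sum_i\ \sum_{j=i}^{q-1}\big(h_j(\Theta_i)-h_j(\Theta_{i-t_l})\big),$$
where $i$ runs over the level-$l$ endpoints in $(p,q)$. The whole block has at most $T/t_l$ such indices, and $q-i\le t_{l+1}$. By (16),
$$|\mathbb ED_l|\le\frac T{t_l}\,\Delta(t_l)\,Q\,K(t_{l+1}).$$

If $s(t_l)\le\rho t_l$, then $l=m$. In this case (13) and (6) give
$$|\mathbb ED_m|\le10\eta TQ^2K(T)\le20\delta\mu TQ^2.$$
At every other level, $s(t_l)>\rho t_l$ and $t_{l+1}\le2t_l$. Hence
$$|\mathbb ED_l|\le20\eta TQ^2V(T)\,2^{l/2}\Big(\frac{\sigma(2^l)}{\rho^2}+\frac{\ell(2^l)}\rho\Big).$$
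To sum these bounds, use (12) together with
$$\sum_{2^l\le T}2^{l/2}\ell(2^l)\le\sum_{l\ge0}\min\{2^{l/2},B(T)2^{-l/2}\}\le7\sqrt{B(T)}.$$
By (6), the total over these levels is at most
$$20TQ^2\Big(\frac{2\eta V(T)^2}{\rho^2}+\frac{7\eta V(T)\sqrt{B(T)}}\rho\Big)\le180\,\delta\mu TQ^2.$$
This proves (15).

**Step 3: drift.** Assumptions 1 and 2 imply
$$W(\Theta_{j+1})\le W(\Theta_j)-c_3\eta|\Theta_j|^2+c_4\eta h_j(\Theta_j)+2c_4\eta^2(1+|\Theta_j|)^2.$$
Since $\eta\le\delta\mu\rho^2$, the last term has expectation at most $2\delta c_3\eta Q^2$. Summing over the block and using (14) and (15), we get
$$\mathbb EW(\Theta_{k+T})-\mathbb EW(\Theta_k)\le c_3\eta T\big(-A^2+223\delta Q^2\big)\le-\tfrac12c_3\eta T(A^2-\rho^2).$$
As $A^2\ge\mathbb E|\Theta_k|^2$, inequality (7) follows. ∎

## Appendix B. Proof of Theorem 1

We first show that $c_3\le4c_2$. Fix $\theta\ne0$, and let $y$ minimize $W(y)+\frac12c_3|\theta||y-\theta|$. Then $|\nabla W(y)|\le c_3|\theta|/2$. Assumptions 1 and 2 give $|\nabla W(y)|\ge c_3|y|$, so $|y|\le|\theta|/2$. Comparing the values at $y$ and at $\theta$ gives $W(\theta)\ge c_3|\theta|^2/4$, as required.

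Consequently $x=c_3\eta T/(2c_2)\le2\delta$. By (7),
$$\mathbb EW(\Theta_{(n+1)T})-c_2\rho^2\le(1-x)\big(\mathbb EW(\Theta_{nT})-c_2\rho^2\big).$$
Hence $\mathbb E|\Theta_{nT}|^2\le\kappa(e^{-xn}\mathbb E|\Theta_0|^2+\rho^2)$. For $nT\le k<(n+1)T$, Proposition 1 gives
$$\mathbb E|\Theta_k|^2\le1.04\big(\mathbb E|\Theta_{nT}|^2+0.01\rho^2\big).$$
Since $xn\ge c_3\eta k/(2c_2)-2\delta$, this proves (8).

For (9), take $T=T_{10^3\eta}$ and $\rho^2=10^6\mathcal E(10^3\eta)$. Then (6) holds by (5), and $c_3/(2c_2)\ge\mu$. ∎

## Appendix C. Proof of Theorem 2

Put $\eta'=10^{-4}\bar\eta$, where $\bar\eta=\eta$ in part (b). When $\eta'\le\mu$, put $T=T_{\eta'}$. For part (a), it suffices to attain each of the two terms of $\mathcal E(\eta')$, capped at 1 and up to a constant, by a separate problem. We will use
$$\sigma(T)\min\{n,T\}\le b(n),\qquad \ell(T)\min\{n,T\}\le B(n). \tag{17}$$

### C.1 The variance term

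Assume $\eta'\le\mu$. The function $\hat b(n)=\inf_{t\ge1}b(t)(1+n/t)$ is concave and nondecreasing, and $b\le\hat b\le2b$ on $\mathbb N^+$. Reset $\hat b(0)=0$. For $t\le T$, let $d_t=\hat b(t)-\hat b(t-1)$ and $\nu_t=d_t-d_{t+1}\ge0$, with $d_{T+1}=0$. Then
$$\sum_{t=1}^T\nu_t\min\{n,t\}=\hat b(\min\{n,T\}),\qquad V(T)\le2\sum_{j\le T}b(j)j^{-3/2}\le8\sum_{t=1}^T\nu_t\sqrt t. \tag{18}$$

Let $(\zeta_j)_{j\ge-T}$ be independent fair signs, and let $\mathcal F_k$ be generated by those with $j<k$. For $1\le t\le T$, define
$$Y^t_{-T}=0,\qquad Y^t_{j+1}=\Big(1-\frac1t\Big)Y_j^t+\frac{1-(Y_j^t)^2}{2\sqrt t}\,\zeta_j .$$
Induction gives $|Y_j^t|\le1$, because $y+(1-y^2)/2\le1$. It also gives $\mathbb E(Y_j^t)^2\le1/4$, because
$$\mathbb E(Y_{j+1}^t)^2\le(1-1/t)\,\mathbb E(Y_j^t)^2+1/(4t).$$

Take $\bar f(\theta)=-\mu\theta$, and work on the first coordinate axis with $\Theta_0=1$ and
$$g_j(\theta)=\xi_j=\tfrac12\sum_t\nu_tY^t_{j+1}.$$
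By (18), $|\xi_j|\le\hat b(1)/2\le1$. Moreover $|\mathbb E_k\sum_{j=k}^{k+n-1}Y^t_{j+1}|\le\min\{n,t\}$, so (18) gives (2). Condition (3) is trivial. The problem therefore belongs to $\mathcal P$.

We have $\mathbb E[Y^t_{j+1}\zeta_i]=0$ for $i>j$, and
$$\mathbb E[Y^t_{j+1}\zeta_i]\ge\frac3{8\sqrt t}\Big(1-\frac1t\Big)^{j-i}\qquad\text{for }i\le j.$$
Thus all covariances $\mathbb E[\xi_j\zeta_i]$ are nonnegative. For $j\ge0$, (18) yields
$$\sum_{i=j-T+1}^j\mathbb E[\xi_j\zeta_i]\ge\frac3{16}(1-e^{-1})\sum_t\nu_t\sqrt t\ge\frac{V(T)}{72}. \tag{19}$$

Write $\Pi_n=\prod_{j=n}^{N-1}(1-\mu\eta_j)$ and $w_j=\eta_j\Pi_{j+1}$. Then
$$\Theta_N=\Pi_0+\sum_{j<N}w_j\xi_j,\qquad \sum_{j=n}^{N-1}w_j=(1-\Pi_n)/\mu.$$
If $\Pi_0>1/2$, then $\mathbb E\Theta_N^2\ge1/4$ and we are done. Otherwise let $M=\lceil1/(\mu\bar\eta)\rceil\le N$. Either $M=N$, or all stepsizes are at least $\bar\eta$. In both cases $\Pi_{N-M}\le1/2$.

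For $S=\sum_{i=N-M-T+1}^{N-1}\zeta_i$, inequality (19) now gives $\mathbb E[\Theta_NS]\ge V(T)/(144\mu)$. Also $\mathbb ES^2\le M+T\le3/(\mu\eta')$. By Cauchy–Schwarz,
$$\mathbb E\Theta_N^2\ge c\,\eta'V(T)^2/\mu .$$

### C.2 A rotating mean field

The remaining problems are deterministic, with $X_j=j$. Identify $\mathbb R^2$ with $\mathbb C$, and take $\bar f(z)=(-\mu+\mathrm i/2)z$ and $\Theta_0=1$. Write
$$1+\eta_j(-\mu+\mathrm i/2)=q_je^{\mathrm i\varphi_j},\qquad \alpha_j=\sum_{n<j}\varphi_n .$$
The angles $\varphi_j=\arctan\frac{\eta_j}{2(1-\mu\eta_j)}$ are nonincreasing, and
$$q_j\ge1-\mu\eta_j\ge e^{-2\mu\eta_j},\qquad \eta_j/3\le\varphi_j\le\eta_j,\qquad \sin\varphi_j\ge\eta_j/4. \tag{20}$$

In part (a), call $j<N$ *active* if $\eta_j\ge\bar\eta$. The active times form an initial segment, and we set $g_j=0$ at all other times. The inactive times before $N$ have $\sum\mu\eta_j\le1$, so they multiply $|\Theta|$ by at least $e^{-2}$. In part (b), every time is active.

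If $\eta'>\mu$, take $g_j\equiv0$. At active times,
$$q_j^2\ge1-2\mu\eta_j+\eta_j^2/4\ge1+2\mu\eta_j\ge e^{\mu\eta_j},$$
which proves both parts.

Assume from now on that $\eta'\le\mu$. For part (a), it remains to obtain $|\Theta_N|\ge c\min\{1,\sigma(T)/\mu\}$. By (4), $\eta'V(T)^2/\mu\le25$. The hypothesis of part (b) therefore implies
$$\sigma(T)\ge128\mu. \tag{21}$$

### C.3 The case $\bar\eta T\ge4$

For part (a), use at active times the constant fields
$$g_j=\sigma(T)\,\frac{e^{\mathrm i\alpha_{j+1}}-e^{\mathrm i\alpha_j}}{\mathrm i\eta_j}.$$
They satisfy $|g_j|\le\sigma(T)$. The weights $1/\eta_j$ are monotone and at most $1/\bar\eta$. Summation by parts thus bounds the sum over any window by $4\sigma(T)/\bar\eta\le T\sigma(T)$. By (17), the problem is in $\mathcal P$.

Let $r_j=\operatorname{Re}(\Theta_je^{-\mathrm i\alpha_j})$. At active times, $r_{j+1}=q_jr_j+\sigma(T)\sin\varphi_j$. By (20) and induction, $r_j\ge\min\{1,\sigma(T)/(4\mu)\}$ until the end of the active segment. This proves (a).

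For part (b), write $\varphi$ for the common angle and take
$$g_j(z)=\sigma(T)e^{\mathrm i(2j+1)\varphi}\,\overline z.$$
Any $n$ consecutive phases sum to at most $\min\{n,1/\sin\varphi\}\le\min\{n,T\}$ in modulus. Hence (17) and $\sigma\le\ell$ give Assumption 3. The iterates are $\Theta_k=(q_0+\eta\sigma(T))^ke^{\mathrm ik\varphi}$, and (21) proves (b).

### C.4 The case $\bar\eta T<4$

Here $\eta'(T+1)<1$, so maximality of $T$ forces $\mu<\eta'B(T+1)\le2\eta'T\ell(T)$. With $\omega=\bar\eta T/8<1/2$, this gives
$$\mu/\omega<16\cdot10^{-4}\,\ell(T),\qquad \mu<10^{-3}. \tag{22}$$

**The fields.** Let $\rho=\sigma(T)/(128\mu)$ in part (a), and $\rho=\infty$ in part (b). Define $H_j(0)=0$ and
$$H_j(z)=64\mu\min\{|z|,\rho\}\Big(1-\frac2\omega\Big|\frac z{|z|}-e^{\mathrm i\alpha_j}\Big|\Big)_+e^{\mathrm i\alpha_{j+1}}.$$
Then $|H_j(z)|\le\frac12\sigma(T)(1+|z|)$, where part (b) uses (21). Since
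$$\min\{|z|,|z'|\}\,\big|z/|z|-z'/|z'|\big|\le|z-z'|,$$
the Lipschitz constant of $H_j$ is at most $64\mu(1+2/\omega)$. By (22), this is at most $\ell(T)/2$.

**The noise.** Divide the active times into consecutive intervals, each the shortest whose total angle $\sum\varphi_j$ is at least $\omega$. In part (a), the last interval may be incomplete. The angles are nonincreasing and lie in $[\bar\eta/3,1]$, so the complete intervals have three properties:

- their lengths are nondecreasing and at most $\lceil3\omega/\bar\eta\rceil\le T$;
- their total angles are at most $3/2$;
- the total angle of each is at most twice that of any earlier one.

Group the complete intervals into consecutive triples. On the first interval of a triple, set $g_j=H_j$. On the second, set $g_j=0$. On the third, apply the negatives of the fields from the first interval, one per step, followed by zeros. Set $g_j=0$ outside complete triples.

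Each triple sums to the zero field. A window cuts at most two triples, and retains at most $T$ uncancelled fields from each. A sum of $n$ consecutive $g_j$ is therefore a sum of at most $2\min\{n,T\}$ fields $\pm H_j$. By (17), the problem is in $\mathcal P$.

**The trajectory.** Let $j$ lie in the first interval of a triple and $j'$ in the third. Then $\omega\le\alpha_{j'}-\alpha_j\le9/2$, so $|e^{\mathrm i\alpha_{j'}}-e^{\mathrm i\alpha_j}|\ge\omega/2$. Thus $H_j$ vanishes on the ray of angle $\alpha_{j'}$. By induction, $\Theta_j=r_je^{\mathrm i\alpha_j}$ with $r_j>0$, and the negative fields never act on the iterate.

Put $y_j=\min\{r_j,\rho\}$. On a first interval, $r_{j+1}=q_jr_j+64\mu\eta_jy_j$, so
$$y_{j+1}\ge\min\{\rho,e^{31\mu\eta_j}y_j\}.$$
At all other times, $y_{j+1}\ge e^{-2\mu\eta_j}y_j$.

Let $\Phi$ be the total angle of the first interval of a triple. By (20), $\sum\eta_j$ lies in $[\Phi,3\Phi]$ on that interval, and is at most $12\Phi$ on the other two together. The triple therefore takes $y$ to at least
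$$\min\{\rho e^{-24\mu\Phi},\,e^{7\mu\Phi}y\}\ \ge\ \min\Big\{\rho/e,\ y\exp\Big(\tfrac\mu3\sum_{\text{triple}}\eta_j\Big)\Big\}. \tag{23}$$
On one triple, or on the active times after the last complete triple, we have $\sum\mu\eta_j\le13.5\mu<0.02$.

In part (a), iterating (23) and accounting for the remaining times gives $|\Theta_N|\ge e^{-4}\min\{1,\rho\}$, as required. In part (b), $\rho=\infty$, so (23) gives $|\Theta_k|\ge e^{\mu\eta k/3}$ at the ends of triples. Between them, $|\Theta_k|\ge e^{\mu\eta k/3-1}$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** Take $T=T(\delta\mu)\ge2$. Then $\ell(T)\ge\sigma(T)\ge\sigma(T-1)/2>\delta\mu/2$. Together with (4), this shows that the first stepsize condition implies (6) with $\rho=1$. Theorem 1 gives boundedness.

Under the second condition, $\eta'=10^{-4}\eta$ satisfies either $\eta'>\mu$ or $T_{\eta'}<T(400\mu)$. In both cases $\mathcal E(\eta')>400^2$, and Theorem 2(b) applies. ∎

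**Corollary 2.** The function $\mathcal E$ is left-continuous. It tends to zero as $\eta\downarrow0$, since $T_\eta\to\infty$ and $\eta V(T_\eta)^2\le V(T_\eta)^2/T_\eta\to0$. Hence $\eta^*$ is well defined, and it is nondecreasing.

Run through the values $\rho_i=2^i\rho\le10^{-3}$ in decreasing order. In the stage for $\rho_i$, use $\eta=10^{-3}\eta^*(\rho_i)$ for $\lceil\log(16\kappa)/(\mu\eta)\rceil$ steps. Apply (9) from the start of the stage. A mean-square error of at most $16\cdot10^6\kappa\rho_i^2$ is reduced to at most $4\cdot10^6\kappa\rho_i^2$. The first stage meets its starting requirement because its $\rho_i$ exceeds $10^{-3}/2$. Induction proves the upper bound.

If $N<10^{-4}N(\rho)$, then $10^{-4}\bar\eta>\eta^*(\rho)$, so $\mathcal E(10^{-4}\bar\eta)>\rho^2$. Theorem 2(a) gives the lower bound. ∎
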